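# Global Optimality of Generative Adversarial Networks Without Bias or Source Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generative adversarial networks (GANs) with a wide two-layer generator and a Lipschitz discriminator under an $L^2$ penalty. The known total variation bound for their stationary points contains a bias proportional to the penalty. It also assumes two-sided density bounds and a source condition, namely that the discriminator gradient lies in the reproducing kernel Hilbert space (RKHS) of the generator. We remove the bias and these assumptions. The only regularity quantity in our bound is the $L^1$ modulus of continuity of the two densities. For ELU networks, we prove that stochastic gradient descent with a max-oracle reaches the stationarity that the bound requires. For the unpenalized Wasserstein GAN, occasional data-independent perturbations of the weights then give convergence in total variation to every target with a density and a finite mean, with no assumption on the trajectory. The widths and running times in these convergence results are exponential in a polynomial of the inverse accuracy.

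## 1 Introduction

A GAN fits a generator $g_\theta$ to a data distribution $\mathbb Q$ by playing it against a discriminator (Goodfellow et al., 2014; Arjovsky et al., 2017). The loss is nonconvex in the output of the generator. Hence, unlike in regression, linearizing a wide network (Jacot et al., 2018) does not show that the generated law $\mathbb P_\theta$ approaches $\mathbb Q$.

Anonymous (2019, Theorem 4.8) addressed this question for two-layer generators and a discriminator penalty $\frac\gamma2\|f\|_2^2$. For 1-Lipschitz discriminators, that theorem bounds the error at an $\varepsilon$-stationary point by

$$\mathrm{TV}(\mathbb P_\theta,\mathbb Q)\lesssim \gamma R|S|+(\overline p/\underline p)\,\|\nabla f^*\circ g_\theta\|_{\mathcal H}\,(\varepsilon+\text{width error}).\tag{1.1}$$

Here $S$ is the support of $\mathbb P_\theta$, both supports lie in a ball of radius $R$, both densities lie in $[\underline p,\overline p]$ on their supports, $f^*$ is the optimal discriminator, and $\mathcal H$ is the RKHS.

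This bound does not imply convergence, for three reasons. Its first term survives training. The RKHS norm can be infinite: in one dimension with $\gamma=0$, the derivative of $f^*$ jumps at an isolated crossing of the two distribution functions, whereas members of $\mathcal H$ are continuous. Finally, neither this norm nor the density bounds are controlled along training.

**Our Contributions.**

1. Theorem 4.2 bounds the total variation error of approximate stationary points for every $\gamma\ge0$. It has no bias, no source condition and no density bounds, and it allows inexact discriminators.
2. Theorem 4.6 shows that stochastic gradient descent (SGD) reaches such points. When first moments stay bounded, its outputs converge to a target with a density *if and only if* their modulus of continuity vanishes at a scale that itself tends to zero.
3. Theorem 4.7 removes these remaining conditions for $\gamma=0$ by occasionally perturbing the weights. To our knowledge, it is the first total variation guarantee for gradient training of a finite two-layer generator on the Wasserstein loss that covers general targets and assumes nothing about the iterates.

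The results have limits. We keep the max-oracle of Anonymous (2019), and we treat the Lipschitz class, which is the example given there of an abstract richness assumption. Theorem 4.2 covers all universal smooth activations, but its explicit rate and the two convergence theorems are for ELU networks. The complexity in those two theorems is exponential, like that of general Langevin methods (Raginsky et al., 2017).

**Related Work.** Global guarantees are known for one-layer generators (Lei et al., 2020) and linear discriminators (Balaji et al., 2021). No et al. (2021) exclude spurious stationary points for wide generators, but their discriminator tests only finitely many moments. For kernel discrepancies, Mroueh & Nguyen (2021) and Kang et al. (2026) prove convergence under conditions on the trajectory. Dumont et al. (2026) analyze a Gauss–Newton scheme under convexity of the lifted loss. Critical points in the space of measures are studied for other losses by Boufadène & Vialard (2023) and Vauthier et al. (2025).

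Several of our tools are borrowed. Passing from parameter to function space follows Anonymous (2019), and our finite-width comparison follows Bach (2017). Sobolev descriptions of neural kernels appear in Bach (2023) and Holzmüller & Schölpple (2025). Weighting the gradient by the distance to a base point is due to Cerami (1978), and our composition estimate adapts the tame estimates of Moser (1966). Bogachev et al. (2018) use translation moduli to pass from weak distances to total variation. We also use instance noise (Sønderby et al., 2017), weak convexity with a max-oracle (Davis & Drusvyatskiy, 2019; Jin et al., 2020), and perturbation near saddle points (Jin et al., 2017).

**Notation.** Constants $C$ depend only on the dimensions, the activation and the latent law, and may change between occurrences. We write $\mathrm{poly}(t)$ for $Ct^C$ and $\mathbb B_R$ for the closed centered ball of radius $R$. The law $\kappa_r$ is uniform on the cube $[-r/\sqrt D,r/\sqrt D]^D\subset\mathbb B_r$, and $\kappa_0$ is the point mass at zero. All laws have finite first moments.

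## 2 Background

### 2.1 Implicit Generative Models and the Wasserstein Distance

The generator maps a latent variable $Z$ to $g_\theta(Z)\sim\mathbb P_\theta$ in $\mathbb R^D$. Let $\mathcal F$ be the class of 1-Lipschitz functions with $f(0)=0$. Kantorovich duality states that

$$W_1(\mathbb P,\mathbb Q)=\max_{f\in\mathcal F}\int f\,d(\mathbb P-\mathbb Q)=\min_{X\sim\mathbb P,\,Y\sim\mathbb Q}\mathbb E\|X-Y\|.$$

For an optimal $f$ and an optimal coupling, $f$ almost surely decreases at unit rate along the segment from $X$ to $Y$ (Santambrogio, 2015, Chapter 3). If both laws have densities, then almost surely $\nabla f(X)=\nabla f(Y)$, and this vector equals $(X-Y)/\|X-Y\|$ when $X\ne Y$.

### 2.2 Total Variation and Roughness

Let $\mathrm{TV}(\mathbb P,\mathbb Q)=\sup_A|\mathbb P(A)-\mathbb Q(A)|$. For $X\sim\mathbb P$, define the *roughness*

$$\omega_{\mathbb P}(r)=\sup_{\|u\|\le r}\mathrm{TV}\big(\mathrm{law}(X+u),\mathbb P\big).$$

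It is subadditive in $r$, and it tends to zero with $r$ whenever $\mathbb P$ has a density. We use the elementary bounds

$$|\omega_{\mathbb P}(r)-\omega_{\mathbb Q}(r)|\le2\,\mathrm{TV}(\mathbb P,\mathbb Q),\qquad \mathrm{TV}(\mathbb P*\kappa_r,\mathbb P)\le\omega_{\mathbb P}(r),\qquad\omega_{\kappa_r}(t)\le Ct/r.\tag{2.1}$$

The last bound gives $\mathrm{TV}(\mathbb P*\kappa_r,\mathbb Q*\kappa_r)\le CW_1(\mathbb P,\mathbb Q)/r$. It also shows that $\kappa_r*w$ is $(C\|w\|_\infty/r)$-Lipschitz for every bounded $w$.

## 3 Stochastic Gradient Descent for GANs

### 3.1 Generator as a Two-layer Neural Network

We use the network and initialization of Anonymous (2019):

$$g_\theta(z)=\frac1{\sqrt m}\sum_{i=1}^m\sigma([\theta]_i^\top z)\,a_i,\qquad[\theta_0]_i\sim N(0,I_d/d),\quad a_i\sim\mathrm{Unif}\{\pm D^{-1/2}\}^D.$$

Only $\theta$ is trained. Both $\sigma$ and $\sigma'$ are 1-Lipschitz, and $\|Z\|\le1$. The Jacobian $J_\theta(z)$ of $g_\theta(z)$ in $\theta$ then has norm at most one and is $m^{-1/2}$-Lipschitz in $\theta$.

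Let $\mathcal H\subset L^2(\mathbb P_Z;\mathbb R^D)$ be the RKHS of the tangent kernel $\mathbb E_w[\sigma'(w^\top z)\sigma'(w^\top z')]\,z^\top z'\,I_D/D$, where $w\sim N(0,I_d/d)$. Fix $\delta\in(0,1)$ and put

$$B_\theta=\|\theta-\theta_0\|,\qquad M_\theta=\mathbb E\|g_\theta(Z)\|,\qquad\Delta_\theta=(m\delta)^{-1/4}+B_\theta/\sqrt m.$$

The **ELU model** is the case $\sigma'(t)=\min(e^t,1)$, $\sigma(0)=0$ and $Z=(x,1)/\sqrt d$, with $x$ uniform on $\Omega=[0,1]^{d-1}$ and $d\ge D+1$. The constant coordinate supplies biases. In this model we regard functions of $z$ as functions of $x$, and we set $s=d/2+1$.

**Lemma 3.1.** Let $\mathcal X=H^1(\Omega)$ in the ELU model and $\mathcal X=L^2$ otherwise. The following hold on an event $\mathcal E$ of probability at least $1-\delta$ over the initialization.

(a) We have $\|g_{\theta_0}\|_{\mathcal X}\le C\delta^{-1/2}$, and $g_{\theta_0}$ lies in a compact subset of $L^2$ that does not depend on $m$.

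(b) For each $h$ in the unit ball of $\mathcal H$, there is $u$ with $\|u\|\le1$ and $\|J_{\theta_0}u-h\|_{\mathcal X}\le C(m\delta)^{-1/4}$. Conversely, for each $u$ with $\|u\|\le1$ there is such an $h$.

(c) For every $\theta$, the function $g_\theta-g_{\theta_0}-J_{\theta_0}(\theta-\theta_0)$ is bounded by $B_\theta^2/\sqrt m$. In the ELU model its $W^{1,1}$ norm is at most $CB_\theta^2/\sqrt m$.

In particular, on $\mathcal E$ every generator decomposes as

$$g_\theta=g_{\theta_0}+G+E,\qquad\|G\|_{\mathcal H}\le B_\theta,\qquad\|E\|_{L^2}\le CB_\theta\Delta_\theta.\tag{3.1}$$

In the ELU model we also have $\|\nabla E\|_{L^1}\le CB_\theta\Delta_\theta$.

**Lemma 3.2.** In the ELU model, $\mathcal H=H^s(\Omega;\mathbb R^D)$ with equivalent norms. On $\mathcal E$, whenever $B_\theta\Delta_\theta\le1$,

$$\|\nabla_xg_\theta\|_{L^1}\le C(M_\theta+\delta^{-1/2})(1+B_\theta)^{1/s}.\tag{3.2}$$

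### 3.2 Minimax Formulation of a Regularized IPM

For $\gamma\ge0$ and $f\in\mathcal F$, let

$$L(\mathbb P,\mathbb Q;f)=\int f\,d(\mathbb P-\mathbb Q)-\frac\gamma2\int_{\mathbb R^D}f^2\,dx,$$

where the last term is absent if $\gamma=0$. The maximum over $\mathcal F$ is the regularized integral probability metric (IPM). We call $f$ *$\varepsilon_f$-optimal* for $(\mathbb P,\mathbb Q)$ if it attains this maximum up to $\varepsilon_f$.

Training uses a law $\widehat{\mathbb Q}$, such as $\mathbb Q$ itself or an empirical measure, and instance noise $U\sim\kappa_\rho$. Define

$$L_\rho(\theta,f)=L(\mathbb P_\theta*\kappa_\rho,\widehat{\mathbb Q};f),\qquad\Phi(\theta)=\max_{f\in\mathcal F}L_\rho(\theta,f).$$

If $\mathbb P_\theta*\kappa_\rho$ has a density, then $\nabla_\theta L_\rho(\theta,f)=\mathbb E[J_\theta(Z)^\top\nabla f(g_\theta(Z)+U)]$. The function $\Phi$ is nonnegative and 1-Lipschitz. For $\rho\in(0,1]$, the gradient $\nabla_\theta L_\rho(\cdot,f)$ is $\beta$-Lipschitz with $\beta=C/\rho\ge1/\rho$, uniformly in $f$.

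### 3.3 Gradient Algorithm

**Assumption 3.3 (max-oracle).** At each $\theta_t$, an oracle returns an $f_t\in\mathcal F$ that is $\varepsilon_f$-optimal for $(\mathbb P_{\theta_t}*\kappa_\rho,\widehat{\mathbb Q})$.

With fresh samples $Z_t$ and $U_t$, the update is

$$\theta_{t+1}=\theta_t-\eta\,J_{\theta_t}(Z_t)^\top\nabla f_t\big(g_{\theta_t}(Z_t)+U_t\big),\qquad\eta=\frac1{\beta n}.\tag{3.3}$$

A *round* consists of $n\ge2$ updates. The procedure $\mathrm{SGD}(\theta;b,H)$ starts from $\theta$ and returns the iterate after $T$ rounds. The integer $T$ is drawn independently from $[K_0,K_0e^H]$, where $K_0=\lceil\beta b^2\rceil$, with $\Pr(T=j)$ proportional to $1/j$.

Only Theorem 4.7 uses the following perturbation, which we call a *dither* of amplitude $\tau$. It realizes a convolution inside the network.

**Lemma 3.4.** In the ELU model, let $\tau\in(0,1/4]$, $b\ge1$, $M\ge\delta^{-1/2}$ and $m\ge\mathrm{poly}(bM/\tau)$. On $\mathcal E$ there is a vector $\xi$, determined by the initialization and $(\tau,b,M)$, with $\|\xi\|\le Cb(M/\tau^4)^s$ and the following property. For every $\theta$ with $1+B_\theta\le b$ and $M_\theta\le M$,

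$$W_1(\mathbb P_{\theta+\xi},\mathbb P_\theta*\kappa_\tau)\le C\tau^2,\qquad\mathrm{TV}(\mathbb P_{\theta+\xi},\mathbb P_\theta*\kappa_\tau)\le C\tau.$$

## 4 Main Results

### 4.1 Convergence to a Stationary Point

We need the gradient to be small even after multiplication by the distance from initialization. The next lemma provides this for every activation and every $\gamma\ge0$.

**Lemma 4.1.** Let $\alpha,\delta'\in(0,1)$, $\rho\in(0,1]$ and $V\ge1$. Suppose that $1+B_\theta\le b$ and $\Phi(\theta)\le V$. Take $H\ge CV^2/(\alpha^2\delta')$ and $n,1/\varepsilon_f\ge\mathrm{poly}(be^H/\rho)$. With probability at least $1-\delta'$, the output $\widehat\theta=\mathrm{SGD}(\theta;b,H)$ satisfies

$$\Phi(\widehat\theta)\le\Phi(\theta)+\alpha,\qquad1+B_{\widehat\theta}\le Cb\sqrt{Ve^H},$$

and there are a point $y$ and an exact maximizer $f$ of $L_\rho(y,\cdot)$ such that

$$\|y-\widehat\theta\|\le3\alpha\rho,\qquad(1+B_y)\,\|\nabla_\theta L_\rho(y,f)\|\le\alpha.$$

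### 4.2 Global Optimality of the Stationary Point

This subsection concerns the original objective, without instance noise.

**Theorem 4.2 (Main Theorem).** On $\mathcal E$, the following holds for all $\mathbb Q$, all $\gamma\ge0$, and all $\theta$ for which $\mathbb P_\theta$ has a density. Suppose that $f$ is $\varepsilon_f$-optimal for $(\mathbb P_\theta,\mathbb Q)$ and $\|\nabla_\theta L_0(\theta,f)\|\le\varepsilon$. Then for all $r\in(0,1]$ and $R\ge1$,

$$\mathrm{TV}(\mathbb P_\theta,\mathbb Q)\le\omega_{\mathbb Q}(r)+\mathbb P_\theta(\mathbb B_R^c)+C\Lambda+C\sqrt{\gamma R^{D+1}\Lambda},\tag{4.1}$$

where

$$\Lambda=\omega_{\mathbb P_\theta}(r)+r+\varepsilon_f/r+\sqrt{a/r}\tag{4.2}$$

and $a$ is given as follows.

(i) In the ELU model, $a=C(M_\theta+\delta^{-1/2})\big[(1+B_\theta)(\varepsilon+\Delta_\theta)\big]^{1/(s+1)}$.

(ii) For any activation and latent law such that $\mathcal H$ is dense in $L^2$, and any $B\ge B_\theta$, we may take $a=a_{B,\delta}(\varepsilon+\Delta_\theta)$. The function $a_{B,\delta}$ tends to zero at zero and does not depend on $m$, $\theta$, $f$, $\gamma$ or $\mathbb Q$.

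The penalty $\gamma$ now multiplies the other errors, so it creates no floor. For $\gamma=0$ we may let $R\to\infty$. Restricted discriminator classes and finite data sets enter only through $\varepsilon_f$. By (2.1), any hypothesis that makes $\mathbb P_\theta$ close to a regular target also makes $\omega_{\mathbb P_\theta}(r)$ small.

Anonymous (2019, Assumption 4.1 and Condition 4.4) assumes, among other things, a bounded density $p_\theta$ with bounded support and $\|\nabla_\theta p_\theta\|_2\le P_1$. These three bounds already give an explicit rate.

**Corollary 4.3.** In Theorem 4.2(i), suppose that $p_\theta\le\overline p$ is supported in $\mathbb B_R$, that $\|\nabla_\theta p_\theta\|_2\le P_1$, and that $\omega_{\mathbb Q}(r)\le Ar$ for all $r$. Then

$$\mathrm{TV}(\mathbb P_\theta,\mathbb Q)\le C'\Big(\big[(1+B_\theta)(\varepsilon+\Delta_\theta)\big]^{1/(s+1)}+\varepsilon_f\Big)^{1/6},$$

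where $C'$ depends only on $d,D,\delta,\gamma,R,\overline p,P_1$ and $A$.

When the source condition does hold, the same proof sharpens (1.1).

**Proposition 4.4.** For any activation, let $\theta$ and $f$ be as in Theorem 4.2 with $\varepsilon_f=0$. Suppose that $\mathbb Q$ has a density and that $\mathbb P_\theta$ is supported in $S\subset\mathbb B_R$. Put $I=\|\nabla f\circ g_\theta\|_{\mathcal H}(\varepsilon+C\Delta_\theta)$. On $\mathcal E$,

$$\mathrm{TV}(\mathbb P_\theta,\mathbb Q)\le I+\min\big\{\gamma R|S|,\ C(\gamma^2R^{2D+2}I)^{1/4}\big\}.$$

Our width error has order $m^{-1/4}$. Anonymous (2019) states order $m^{-1/2}$, but a square root is lost there between Lemmas C.1 and 5.1, and that proof also yields $m^{-1/4}$ up to logarithms.

**Remark 4.5.** The weight $1+B_\theta$ in part (i) cannot be replaced by a smaller power. Consider the infinite-width model, whose parameter is $g\in\mathcal H$, with $d=2$, $D=1$ and $\gamma=0$. Let $g(x)=\cos(2\pi Nx)$, and let $\mathbb Q$ be uniform on $[-3,-2]\cup[2,3]$. For every integer $N\ge1$, the generated law is the arcsine law, its distance to $\mathbb Q$ is one, and $f(y)=-|y|$ is optimal. Two integrations by parts give $|\int_0^1f'(g)h\,dx|\le CN^{-2}\|h\|_{H^2}$. Thus $\varepsilon\le CN^{-2}$, while $\|g\|_{\mathcal H}\le CN^2$.

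### 4.3 Convergence to the Data Distribution

**Theorem 4.6.** In the ELU model, let $\gamma\ge0$, $r\in(0,1)$ and $V=C\big(\delta^{-1/2}+\int\|y\|\,d\widehat{\mathbb Q}\big)$. There is a choice of parameters, with the width, the number of updates and $1/\varepsilon_f$ at most $\exp(\mathrm{poly}(V/r))$, for which the following holds. With probability at least $1-2\delta$, the output $\widehat\theta=\mathrm{SGD}(\theta_0;1,H)$ satisfies (4.1) for all $R\ge1$, with

$$\Lambda=\omega_{\mathbb P_{\widehat\theta}}(r)+(1+M_{\widehat\theta})\,r+W_1(\widehat{\mathbb Q},\mathbb Q)/r.$$

Suppose that $\mathbb Q$ has a density. Consider runs satisfying this conclusion with $\gamma$ fixed, $r\to0$, $W_1(\widehat{\mathbb Q},\mathbb Q)=o(r)$ and $M_{\widehat\theta}$ bounded. The theorem, Markov's inequality and (2.1) give

$$\mathrm{TV}(\mathbb P_{\widehat\theta},\mathbb Q)\to0\quad\Longleftrightarrow\quad\omega_{\mathbb P_{\widehat\theta}}(r)\to0.$$

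The next theorem has no condition on the iterates.

**Theorem 4.7.** In the ELU model, let $\gamma=0$, $h\in(0,1/2]$ and $R\ge1$. Let $\mathbb Q_0$ be any law on $\mathbb B_R$, and train on $\widehat{\mathbb Q}=\mathbb Q_0*\kappa_h$. There is a schedule, independent of $\mathbb Q_0$, that alternates SGD with at most $\mathrm{poly}(R/(h\delta))$ dithers of amplitude at most $h^2$, and whose output satisfies

$$\mathrm{TV}(\mathbb P_{\theta_{\rm out}},\mathbb Q)\le Ch+\omega_{\mathbb Q}(h)+CW_1(\mathbb Q_0,\mathbb Q)/h\qquad\text{for every }\mathbb Q,$$

with probability at least $1-2\delta$. The width, the number of updates and $1/\varepsilon_f$ are at most $\exp(\mathrm{poly}(R/(h\delta)))$.

Here $\mathbb P_{\theta_{\rm out}}$ is the law of the network itself, with no noise added to its output. If $\mathbb Q$ has a density, the bound is made arbitrarily small by first choosing $h$ and then taking $\mathbb Q_0$ to be the empirical measure of a large sample.

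## 5 Proof Sketch

**Convergence of the Weak Slope.** For $\gamma=0$, the norm $\|\nabla f^*\|$ equals one wherever mass is transported, however short the distance. We therefore measure stationarity weakly, by

$$\mathcal S(\mathbb P,f)=\sup\Big\{\int\nabla f\cdot v\,d\mathbb P:\ \|v\|_\infty+\mathrm{Lip}(v)\le1\Big\}.$$

Testing against $v$ amounts to moving the generator in the direction $v\circ g_\theta$. By (3.2), this function varies at frequency $B_\theta^{1/s}$, so it is approximated in $\mathcal H$ at a cost linear in $B_\theta$. This is the weight that Lemma 4.1 can afford.

**Lemma 5.1.** On $\mathcal E$, let $\rho\ge0$ and suppose that $\mathbb P_\theta*\kappa_\rho$ has a density. If $f\in\mathcal F$ and $\|\nabla_\theta L_\rho(\theta,f)\|\le\varepsilon$, then $\mathcal S(\mathbb P_\theta*\kappa_\rho,f)\le\rho+a$, with $a$ as in Theorem 4.2.

**Convergence of the Distributions.** If the weak slope and the roughness are small, then $f$ is nearly flat around most generated points. We compare it with two competitors. Raising $f$ where $\mathbb P$ exceeds $\mathbb Q$ bounds the total variation up to $\gamma\int f_+$, which is the origin of the bias in (1.1). Eroding the positive part $f_+$ shows that this term is itself small.

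**Lemma 5.2.** Let $\mathbb P$ be any law with a density. If $f$ is $\varepsilon_f$-optimal for $(\mathbb P,\mathbb Q)$ and $\mathcal S(\mathbb P,f)\le a$ for some $a>0$, then (4.1)–(4.2) hold with $\mathbb P$ in place of $\mathbb P_\theta$.

**Instability of the Remaining Stationary Points.** Say that $\mathbb P$ is *$\lambda$-far* from $\mathbb Q$ if every coupling has $\Pr(\|X-Y\|>\lambda)>\lambda$. Define the gain from convolution by

$$\mathcal G_\tau(\mathbb P)=W_1(\mathbb P,\mathbb Q)-W_1(\mathbb P*\kappa_\tau,\mathbb Q*\kappa_\tau)\ge0.$$

The last lemma shows that a dither costs $O(\tau^2)$, but gains order $\tau$ at any stationary law that is far from the target.

**Lemma 5.3.** Let $A\ge1$ and $0<\tau\le\lambda\le1$. Suppose that $\mathbb Q$ has density at most $A$, support in $\mathbb B_A$, and $\omega_{\mathbb Q}(r)\le Ar$ for all $r$. Then $W_1(\mathbb Q*\kappa_\tau,\mathbb Q)\le2A\tau^2$. Moreover, if $\mathbb P$ has a density and is $\lambda$-far from $\mathbb Q$, and $f$ attains $W_1(\mathbb P,\mathbb Q)$, then

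$$\max\{\mathcal S(\mathbb P,f),\ \mathcal G_\tau(\mathbb P)\}\ge\mu^8\tau,\qquad\text{where }\mu=\lambda/(CA^{D+1}).$$

## A Proofs for Section 3

We use the lemma of Douglas (1966). If bounded Hilbert space operators satisfy $T_1T_1^*\preceq T_2T_2^*$, then for every $u$ there is $u'$ with $T_1u=T_2u'$ and $\|u'\|\le\|u\|$.

### A.1 Proof of Lemma 3.1

(a) The $a_i$ are independent and centered, so $\mathbb E\|g_{\theta_0}\|_{\mathcal X}^2\le C$. For an orthonormal basis $(e_j)$ of $L^2$, the numbers $\lambda_j=\mathbb E\langle g_{\theta_0},e_j\rangle^2$ are summable and do not depend on $m$. Choose $c_j\uparrow\infty$ with $\sum c_j\lambda_j<\infty$. The sublevel sets of $g\mapsto\sum c_j\langle g,e_j\rangle^2$ are compact. Markov's inequality gives both claims, each with failure probability $\delta/3$.

(b) For a random neuron $(w,a)$, define $T:\mathbb R^d\to\mathcal X$ by $(Tu)(z)=\sigma'(w^\top z)(u^\top z)a$. The space $\mathcal H$ is the range of $\mathcal T:u(\cdot)\mapsto\mathbb E[Tu(w,a)]$ on square-integrable $u(\cdot)$, normed by the smallest preimage.

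The operator $J_{\theta_0}J_{\theta_0}^*$ is the average of $m$ independent copies of $TT^*$. These have mean $\mathcal T\mathcal T^*$ and Hilbert–Schmidt norm at most $C(1+\|w\|)^2$. By Chebyshev's inequality, with probability at least $1-\delta/3$,

$$\|J_{\theta_0}J_{\theta_0}^*-\mathcal T\mathcal T^*\|\le c^2,\qquad c=C(m\delta)^{-1/4}.$$

Apply Douglas' lemma to $T_1=\mathcal T$ and $T_2(u,e)=J_{\theta_0}u+ce$ with $e\in\mathcal X$. Then exchange the roles of $\mathcal T$ and $J_{\theta_0}$.

(c) The uniform bound is Taylor's inequality. In the ELU model, suppose a neuron moves from $w$ to $w+u$, and let $w',u'$ denote the first $d-1$ coordinates. Up to the factor $d^{-1/2}$, the $x$-gradient of its Taylor remainder is

$$w'\big[\sigma'(w^\top z+u^\top z)-\sigma'(w^\top z)-\sigma''(w^\top z)u^\top z\big]+u'\big[\sigma'(w^\top z+u^\top z)-\sigma'(w^\top z)\big].$$

The second term has norm at most $\|u\|^2$. Since $\sigma'''$ is a finite measure, the first bracket is at most $\|u\|\cdot|\sigma'''|\big([w^\top z-\|u\|,w^\top z+\|u\|]\big)$ in absolute value. The variable $w^\top Z$ has density at most $C/\|w'\|$, so the first term has $L^1$ norm at most $C\|u\|^2$. Summing over neurons with weight $m^{-1/2}$ finishes the proof. □

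### A.2 Proof of Lemma 3.2

**The space $\mathcal H$.** Put $\phi=\sigma'$ and $K(z,z')=\mathbb E[\phi(w^\top z)\phi(w^\top z')]$. Write $w^\top z=\lambda e^\top x+b$, where $\lambda>0$, the uniform unit vector $e$, and the Gaussian $b$ are independent. Extend $u\in L^2(\Omega)$ by zero, and let $U_e$ be the density of the image of $u\,dx$ under $x\mapsto e^\top x$. It is supported in $I=[-\sqrt d,\sqrt d]$. By duality in the variable $b$,

$$\langle u,Ku\rangle=\mathbb E_{\lambda,e}\sup_{\mathbb Ec(b)^2\le1}\Big|\int G_cU_e\,dt\Big|^2,\qquad G_c(t)=\mathbb E_b[c(b)\phi(\lambda t+b)].$$

The function $\phi$ is bounded, and $\phi'$ and $\phi''$ are finite measures. Young's inequality therefore gives $\|G_c\|_{H^2(2I)}\le C(1+\lambda)^2$.

Conversely, $\phi'-\phi''$ is the Dirac mass at zero, so $G=\phi*(G'-G'')$ for compactly supported $G\in H^2$. The density of $b$ is bounded below on compact sets. Hence for $\lambda\in[1,2]$, every $G\in H^2$ supported in $2I$ equals some $G_c$ with $\mathbb Ec^2\le C\|G\|_{H^2}^2$.

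These two facts and the Fourier slice identity $\widehat U_e(t)=\widehat u(te)$ give

$$\langle u,Ku\rangle\asymp\mathbb E_e\|U_e\|_{H^{-2}}^2\asymp\int_{\mathbb R^{d-1}}\frac{|\widehat u(\zeta)|^2\,\|\zeta\|^{2-d}}{(1+\|\zeta\|^2)^2}\,d\zeta\asymp\|u\|_{H^{-s}(\mathbb R^{d-1})}^2.$$

For the last step, note that on $\|\zeta\|\le1$ the weight is integrable and bounded below, and $|\widehat u(\zeta)|\le C\|u\|_{H^{-s}}$ because $u$ is supported in $\Omega$. By Douglas' lemma, the RKHS of $K$ is $H^s(\Omega)$. Multiplying $K$ by $z^\top z'$ replaces this space by $\sum_iz_iH^s(\Omega)$. This is again $H^s(\Omega)$, since each $z_i$ is smooth and $z_d$ is a nonzero constant.

**The gradient bound.** On the unit cube, compact embedding gives $\|\nabla G\|_{L^1}\le C(\|G\|_{L^1}+|G|_{H^s})$, where $|\cdot|_{H^s}$ is the top-order seminorm. Rescale this to cubes of side $t$, with $1/t$ an integer, and sum using Cauchy–Schwarz:

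$$\|\nabla G\|_{L^1}\le C\big(t^{-1}\|G\|_{L^1}+t^{s-1}\|G\|_{H^s}\big).$$

In (3.1) we have $\|G\|_{L^1}\le M_\theta+C\delta^{-1/2}$ and $\|\nabla g_{\theta_0}\|_{L^1}+\|\nabla E\|_{L^1}\le C\delta^{-1/2}$. Taking $1/t=\lceil(1+B_\theta)^{1/s}\rceil$ proves (3.2). □

### A.3 Proof of Lemma 3.4

By (3.2), we have $1+\|\nabla g_\theta\|_{L^1}\le\Gamma:=CMb^{1/s}$. Let $N=\lceil C\Gamma/\tau^3\rceil$, and divide $\Omega$ into cells of side $1/N$. With $\{\cdot\}$ denoting the fractional part, define the sawtooth

$$\Sigma(x)=\frac\tau{\sqrt D}\big(2\{Nx_i\}-1\big)_{i\le D}.$$

On each cell its law is $\kappa_\tau$. Mollifying it at scale $\tau/N$ with a smooth even kernel gives $\widetilde\Sigma$. This function is bounded by $\tau$, equals $\Sigma$ off a set of measure $C\tau$, and satisfies $\|\widetilde\Sigma\|_{\mathcal H}\le C(N/\tau)^s$.

Let $\xi$ be the vector that Lemma 3.1(b) associates with $\widetilde\Sigma$, after scaling. It has the stated norm. For $m\ge\mathrm{poly}(bM/\tau)$, parts (b) and (c) of that lemma give

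$$g_{\theta+\xi}=g_\theta+\widetilde\Sigma+E,\qquad\|E\|_{W^{1,1}}\le\tau^2.$$

**Wasserstein bound.** Let $\overline g$ be the cellwise average of $g_\theta$. It is independent of $\Sigma$, and Poincaré's inequality gives $\|g_\theta-\overline g\|_{L^1}\le C\Gamma/N\le\tau^2$. Also $\|g_{\theta+\xi}-\overline g-\Sigma\|_{L^1}\le C\tau^2$. So both laws in the claim are within $C\tau^2$ of $\mathrm{law}(\overline g)*\kappa_\tau$.

**Total variation bound.** A function on $\Omega$ with gradient of $L^1$ norm at most $\Gamma$ agrees, off a set of measure $\tau$, with a $(C\Gamma/\tau)$-Lipschitz function. This is Lipschitz truncation (Evans & Gariepy, 1992, §6.6.3). Let $\widetilde g$ be such a function for $g_\theta+E$.

Fix a cell and the coordinates $x_i$ with $i>D$, and use $y=\Sigma(x)$ as the variable. In this variable $\widetilde g$ has Lipschitz constant at most $C\Gamma/(\tau^2N)\le\tau/2$. Thus $y\mapsto y+\widetilde g(y)$ is injective, has Jacobian between $(1-\tau/2)^D$ and $(1+\tau/2)^D$, and is within $\tau^2$ of the translation by $\widetilde g(0)$. Its output law is therefore within $C\tau$, in total variation, of the corresponding translate of $\kappa_\tau$. The same holds for $y'+\widetilde g(y)$, where $y'\sim\kappa_\tau$ is independent of $y$. Averaging gives

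$$\mathrm{TV}\big(\mathrm{law}(\widetilde g+\Sigma),\ \mathrm{law}(\widetilde g)*\kappa_\tau\big)\le C\tau.$$

The first law is within $C\tau$ of $\mathbb P_{\theta+\xi}$. The second is within $\tau+C\|E\|_{L^1}/\tau$ of $\mathbb P_\theta*\kappa_\tau$. □

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

The class $\mathcal F$ is convex and compact under locally uniform convergence. The objective is concave and upper semicontinuous in $f$, and $\nabla_\theta L_\rho$ is linear and continuous in $f$. The subdifferential of a maximum of convex functions over such a family is the closed convex hull of the active gradients (Ioffe & Tikhomirov, 1979, §4.2). Applying this after adding $\beta\|\cdot\|^2/2$ shows that the subgradients of $\Phi$ at $y$ are exactly the vectors $\nabla_\theta L_\rho(y,f)$ with $f$ optimal.

Let $v$ be such a subgradient, and let $d_t=\nabla_\theta L_\rho(\theta_t,f_t)$. Smoothness gives

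$$\Phi(y)\ge\Phi(\theta_t)-\varepsilon_f+\langle d_t,y-\theta_t\rangle-\tfrac\beta2\|y-\theta_t\|^2.$$

Adding the analogous inequality with the two points exchanged yields

$$\langle d_t-v,\theta_t-y\rangle\ge-\varepsilon_f-\beta\|\theta_t-y\|^2.\tag{B.1}$$

**One round.** Condition on the starting point $y_0$ of a round, and count $t$ from there. For the analysis only, define

$$y_{t+1}=\operatorname*{argmin}_y\Big\{\Phi(y)+\frac{\|y-y_t\|^2}{2\eta}\Big\}=y_t-\eta v_{t+1},$$

where $v_{t+1}$ is a subgradient at $y_{t+1}$. Put $\ell^2=n^{-1}\sum_{t=1}^n\|v_t\|^2$. Then

$$\Phi(y_n)\le\Phi(y_0)-\frac{\ell^2}{2\beta},\qquad\|y_t-y_0\|\le\frac\ell\beta,\qquad\min_t\|v_t\|\le\ell.\tag{B.2}$$

Let $e_t$ be the SGD iterate minus $y_t$, so that $e_0=0$. All gradients and stochastic gradients have norm at most one. Expanding the square and applying (B.1) at $y_{t+1}$ gives

$$\mathbb E\|e_{t+1}\|^2\le(1+4/n)\,\mathbb E\|e_t\|^2+2\eta(\varepsilon_f+6\eta).$$

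Hence $\mathbb E\|e_n\|^2\le C(\varepsilon_f+\eta)$.

**All rounds.** Run all $K=\lfloor K_0e^H\rfloor$ rounds, and write $\ell_j$ for the value of $\ell$ in round $j$. We may assume $\varepsilon_f+\eta\le\delta'\alpha^2\rho^2/(CK^3)$. By Markov's inequality, with probability at least $1-\delta'/2$, every round has $\|e_n\|\le\alpha\rho/K$.

On this event, (B.2) shows that $\Phi\le\Phi(\theta)+\alpha$ at the end of every round, and that $\sum_j\ell_j^2\le4\beta V$. For $j\ge K_0$, let $y$ be a proximal point or the last iterate of round $j$. By Cauchy–Schwarz,

$$1+B_y\le b+1+\beta^{-1}\sum_{i\le j}\ell_i\le C\sqrt{jV/\beta}.$$

This proves the bound on $B_{\widehat\theta}$. Now let $y$ be the proximal point of round $T$ whose subgradient $v$ is smallest. Since $\sum_{j=K_0}^K1/j\ge H$,

$$\mathbb E_T\big[(1+B_y)^2\ell_T^2\big]\le\frac1H\sum_{j=K_0}^K\frac1j\cdot\frac{CjV}\beta\,\ell_j^2\le\frac{CV^2}H.$$

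So $(1+B_y)\ell_T\le\alpha$ except with probability $\delta'/2$. Finally, $\|v\|\le\ell_T$ and $\|y-\widehat\theta\|\le2\ell_T/\beta+\alpha\rho\le3\alpha\rho$. □

### B.2 Proof of Theorem 4.2

Lemma 5.1 with $\rho=0$ gives $\mathcal S(\mathbb P_\theta,f)\le a$. Lemma 5.2 then gives (4.1). □

### B.3 Proof of Corollary 4.3

For a smooth compactly supported $\varphi$, the hypothesis gives $\|\nabla_\theta\mathbb E\varphi(g_\theta(Z))\|\le P_1\|\varphi\|_2$. The constant coordinate fields $e_j$ belong to $\mathcal H$. By Lemma 3.1(b), there are $u_j$ with $\|u_j\|\le C$ and $\|J_\theta u_j-e_j\|_{L^2}\le C\Delta_\theta$. Therefore

$$\Big|\int p_\theta\,\partial_j\varphi\Big|\le CP_1\|\varphi\|_2+C\Delta_\theta\sqrt{\overline p}\,\|\nabla\varphi\|_2.$$

By Plancherel's theorem and duality,

$$\int\frac{\|\zeta\|^2\,|\widehat p_\theta(\zeta)|^2}{P_1^2+\Delta_\theta^2\overline p\,\|\zeta\|^2}\,d\zeta\le C.$$

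For $\|u\|\le r$ we have $|e^{i\zeta\cdot u}-1|^2\le\min(r^2\|\zeta\|^2,4)$. It follows that $\|p_\theta(\cdot+u)-p_\theta\|_2\le C(P_1r+\Delta_\theta\sqrt{\overline p})$, and so

$$\omega_{\mathbb P_\theta}(r)\le CR^{D/2}\big(P_1r+\Delta_\theta\sqrt{\overline p}\big).$$

We may assume $a+\varepsilon_f\le1$, which implies $\Delta_\theta\le a$. Take $r=(a+\varepsilon_f)^{1/3}$. Then $\Lambda\le C'r$, and (4.1) with $M_\theta\le R$ gives the claim. □

### B.4 Proof of Proposition 4.4

Inequality (C.1) below, with $h=\nabla f\circ g_\theta$, gives $\int\|\nabla f\|^2d\mathbb P_\theta\le I$.

Let $\varphi_0$ be Lipschitz and compactly supported, with values in $[0,1]$ and $\varphi_0(0)=0$. Apply (C.2) to $\varphi=r\varphi_0/2$, divide by $r/2$, and let $r\to0$. Almost everywhere, the bounded ratio $2o_f/r$ tends to $2(\|\nabla f\|-1/2)_+\le\|\nabla f\|^2$. Hence

$$\int\varphi_0\,d(\mathbb P_\theta-\mathbb Q)\le I+\gamma\int\varphi_0f_+.$$

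Let $\varphi_0$ approximate the indicator of the set where the generated density exceeds the target density. This gives $\mathrm{TV}(\mathbb P_\theta,\mathbb Q)\le I+\gamma\int_Sf_+$. The last integral is at most $R|S|$. Also, letting $r\to0$ in (C.3) gives $\gamma\int_{\mathbb B_{2R}}f_+^2\le CR\sqrt I$, and Cauchy–Schwarz yields the other bound. □

### B.5 Proof of Theorem 4.6

On $\mathcal E$ we have $\Phi(\theta_0)\le V$. Apply Lemma 4.1 with $b=1$, $\delta'=\delta$, $\rho=r^3$ and $\alpha=(r^3\sqrt\delta)^{s+1}$, obtaining $y$ and $f$. A width $m=\mathrm{poly}(e^H)$ ensures $(1+B_y)\Delta_y\le\alpha$.

Put $\mathbb P=\mathbb P_y*\kappa_\rho$. Lemma 5.1 gives $\mathcal S(\mathbb P,f)\le C(1+M_{\widehat\theta})r^3$. Moreover, $f$ is $2W_1(\widehat{\mathbb Q},\mathbb Q)$-optimal for $(\mathbb P,\mathbb Q)$, so Lemma 5.2 applies to $\mathbb P$. Since $\|y-\widehat\theta\|\le3\alpha\rho$, (2.1) gives

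$$\mathrm{TV}(\mathbb P,\mathbb P_{\widehat\theta})\le C\alpha+\omega_{\mathbb P_{\widehat\theta}}(r)\le C\Lambda.$$

Thus replacing $\mathbb P$ by $\mathbb P_{\widehat\theta}$ changes the distance to $\mathbb Q$, the tail mass and the roughness by at most $C\Lambda$ each. □

### B.6 Proof of Theorem 4.7

**Schedule.** The law $\widehat{\mathbb Q}$ satisfies the hypotheses of Lemma 5.3 with $A=C(R+h^{-D})$. We define $\mathcal G_\tau$ relative to $\widehat{\mathbb Q}$. Put $\lambda=h^3$, take $\mu$ from that lemma, and set

$$V=C(A+\delta^{-1/2}),\quad\tau=\frac{\mu^8\delta}{2V},\quad\rho=\frac{\tau^2}2,\quad\alpha=\Big(\frac{\tau^2}{CV}\Big)^{s+1},\quad\delta'=\frac{\delta\tau^2}4,\quad H=\frac{CV^2}{\alpha^2\delta'}.$$

Draw $k^*$ uniformly from $\{0,\dots,\lceil\tau^{-2}\rceil-1\}$. Phase $k$ runs $\mathrm{SGD}(\cdot\,;e^{kH},H)$ and then adds the dither of Lemma 3.4 with $b=Ce^{kH}\sqrt{Ve^H}$ and $M=CV$. The amplitude is $\tau$ for $k<k^*$. In phase $k^*$ the amplitude is $h^2$, and the algorithm stops. Choose $m$, $n$ and $1/\varepsilon_f$ of size $\exp(CH/\tau^2)$, which meets the requirements of Lemmas 3.4 and 4.1 in every phase.

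**Descent.** Consider the run of all $\lceil\tau^{-2}\rceil$ phases with amplitude $\tau$. It is independent of $k^*$ and agrees with the algorithm until the final dither. We work on $\mathcal E$ and show inductively that phase $k$ starts at a point $\theta$ with $1+B_\theta\le e^{kH}$ and $\Phi(\theta)\le V$. The applications of Lemma 4.1 fail with total probability at most $\delta/2$.

Let $\widehat\theta$, $y$ and $f$ be given by that lemma in phase $k$, and put $\mathbb P^k=\mathbb P_y*\kappa_\rho$. Since $\gamma=0$, we have $\Phi(\theta)=W_1(\mathbb P_\theta*\kappa_\rho,\widehat{\mathbb Q})$. Hence $M_{\widehat\theta},M_y\le CV$, and Lemma 3.4 applies. After the dither,

$$1+B_{\widehat\theta+\xi}\le e^{kH+H/2}\,\mathrm{poly}(V/\tau)\le e^{(k+1)H}.$$

The gain $\mathcal G_\tau$ is 2-Lipschitz in $W_1$. Lemma 3.4 and the first claim of Lemma 5.3 therefore give

$$\Phi(\widehat\theta+\xi)\le\Phi(\widehat\theta)-\mathcal G_\tau(\mathbb P_{\widehat\theta}*\kappa_\rho)+CA\tau^2\le\Phi(\theta)-\mathcal G_\tau(\mathbb P^k)+CA\tau^2.$$

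The error terms sum to at most $CA$ over all phases. With the constant in $V$ large enough, this closes the induction and shows that $\sum_k\mathcal G_\tau(\mathbb P^k)\le V$.

**Conclusion.** By Lemma 5.1,

$$\mathcal S(\mathbb P^k,f)\le\rho+CV\alpha^{1/(s+1)}\le\tau^2<\mu^8\tau.$$

By Lemma 5.3, each $\mathbb P^k$ that is $\lambda$-far from $\widehat{\mathbb Q}$ has gain at least $\mu^8\tau$. The fraction of such phases is thus at most $V\tau/\mu^8=\delta/2$.

Suppose that $k^*$ is not one of them. Then $\mathbb P_{\widehat\theta}$ and $\widehat{\mathbb Q}$ can be coupled within distance $C\lambda$, except with probability $\lambda$. By (2.1),

$$\mathrm{TV}(\mathbb P_{\widehat\theta}*\kappa_{h^2},\widehat{\mathbb Q})\le\lambda+C\lambda/h^2+\omega_{\widehat{\mathbb Q}}(h^2)\le Ch.$$

Lemma 3.4 for the final dither gives $\mathrm{TV}(\mathbb P_{\theta_{\rm out}},\widehat{\mathbb Q})\le Ch$. Finally, $\mathrm{TV}(\widehat{\mathbb Q},\mathbb Q)\le CW_1(\mathbb Q_0,\mathbb Q)/h+\omega_{\mathbb Q}(h)$. □

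## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Let $X=g_\theta(Z)+U$. For $h\in\mathcal H$, Lemma 3.1(b) and the Lipschitz continuity of $J_\theta$ provide $u$ with $\|u\|\le\|h\|_{\mathcal H}$ and $\|J_\theta u-h\|_{L^2}\le C\Delta_\theta\|h\|_{\mathcal H}$. Since $\|\nabla f\|\le1$,

$$\big|\mathbb E[\nabla f(X)\cdot h(Z)]\big|\le(\varepsilon+C\Delta_\theta)\|h\|_{\mathcal H}.\tag{C.1}$$

Hence, whenever $\|v\|_\infty+\mathrm{Lip}(v)\le1$,

$$\mathbb E[\nabla f(X)\cdot v(X)]\le\rho+\inf_{h\in\mathcal H}\big\{\|v\circ g_\theta-h\|_{L^1}+C(\varepsilon+\Delta_\theta)\|h\|_{\mathcal H}\big\}.$$

(i) Put $\widehat\varepsilon=(1+B_\theta)(\varepsilon+\Delta_\theta)$. Since $\mathcal S\le1$, we may assume $\widehat\varepsilon\le1$. Extend $v\circ g_\theta$ by zero outside $\Omega$, and let $h$ be its smooth mollification at scale $t\le1$. Lemma 3.2 gives

$$\|h\|_{\mathcal H}\le Ct^{-s},\qquad\|v\circ g_\theta-h\|_{L^1}\le Ct(M_\theta+\delta^{-1/2})(1+B_\theta)^{1/s}.$$

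Take $t=\widehat\varepsilon^{\,1/(s+1)}(1+B_\theta)^{-1/s}$.

(ii) Balls of $\mathcal H$ are compact in $L^2$. By Lemma 3.1(a), the function $g_{\theta_0}+G$ in (3.1) lies in a compact set determined by $B$ and $\delta$. By Arzelà–Ascoli and dominated convergence, the compositions of admissible $v$ with members of this set form a relatively compact set $\mathcal W\subset L^2$. Define

$$a_{B,\delta}(t)=CBt+\sup_{W\in\mathcal W}\inf_{h\in\mathcal H}\big\{\|W-h\|_{L^2}+Ct\|h\|_{\mathcal H}\big\},$$

where the first term accounts for $E$. Approximating a finite net of $\mathcal W$ by elements of the dense space $\mathcal H$ shows that $a_{B,\delta}(t)\to0$ as $t\to0$. □

### C.2 Proof of Lemma 5.2

For a 1-Lipschitz function $f$, define

$$o_f(x)=\max_{\|u\|\le r}\big\{f(x)-f(x+u)-\|u\|/2\big\}\ge0.$$

Steps 1 and 2 use only the $\varepsilon_f$-optimality of $f$.

**Step 1: raising $f$.** Let $\varphi$ be $\frac12$-Lipschitz and compactly supported, with $0\le\varphi\le r/2$ and $\varphi(0)=0$. Put

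$$f_1(x)=\inf_y\{f(y)+\varphi(y)+\|x-y\|\}.$$

Then $f_1$ is 1-Lipschitz and $f\le f_1\le f+\varphi$, so $f_1\in\mathcal F$. We claim that $f_1\ge f+\varphi-o_f$.

If $\|y-x\|\le r$, the expression in the infimum is at least $f(y)+\varphi(x)+\|x-y\|/2\ge f(x)+\varphi(x)-o_f(x)$. Otherwise, let $y'$ be the point of the segment $[x,y]$ at distance $r$ from $x$. The expression is then at least $f(y')+r\ge f(x)-o_f(x)+r/2$. This proves the claim.

We also have $f_1^2-f^2\le\varphi(2f_++\varphi)$. Comparing the objective at $f_1$ and $f$ gives

$$\int\varphi\,d(\mathbb P-\mathbb Q)\le\varepsilon_f+\int o_f\,d\mathbb P+\gamma\int\varphi\,(f_++\varphi/2)\,dx.\tag{C.2}$$

**Step 2: eroding $f$.** Suppose that $\gamma>0$, and fix $u$ with $\|u\|=r$. Put

$$f_2=\max\big\{\min(f,f(\cdot+u)),\ \min(f,0)\big\}.$$

This function is 1-Lipschitz and equals $f$ where $f\le0$, so $f_2\in\mathcal F$. With $W=f_+^2$, it satisfies

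$$0\le f-f_2\le|f-f(\cdot+u)|,\qquad f^2-f_2^2=\big(W-W(\cdot+u)\big)_+.$$

Comparing the objective at $f_2$ and $f$ gives

$$\frac\gamma2\int\big(W-W(\cdot+u)\big)_+dx\le\varepsilon_f+\int|f-f(\cdot+u)|\,d\mathbb P.$$

A Lipschitz function in $L^2$ vanishes at infinity, so $W(x)\le\sum_{k\ge0}\big(W(x+ku)-W(x+(k+1)u)\big)_+$. Each point lies in at most $4R/r+1$ of the balls $\mathbb B_{2R}+ku$. Integrating over $\mathbb B_{2R}$ therefore gives

$$\gamma\int_{\mathbb B_{2R}}f_+^2\,dx\le\frac{CR}r\Big(\varepsilon_f+\int|f-f(\cdot+u)|\,d\mathbb P\Big).\tag{C.3}$$

This holds trivially for $\gamma=0$ as well.

**Step 3: $f$ is nearly flat.** From now on assume $\Lambda\le1$ and $\gamma R^{D+1}\Lambda\le1$, since (4.1) is trivial otherwise. Let $\ell=\sqrt{ar}\le r\Lambda$ and $F=\kappa_\ell*f$, so that $|F-f|\le\ell$. Let $w=\nabla F/\|\nabla F\|$, with $w=0$ where $\nabla F=0$. Shifting $\mathbb P$ inside the convolution gives

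$$\int\|\nabla F\|\,d\mathbb P=\int(\kappa_\ell*\nabla f)\cdot w\,d\mathbb P\le\int\nabla f\cdot(\kappa_\ell*w)\,d\mathbb P+2\omega_{\mathbb P}(r)\le\frac{Ca}\ell+2\omega_{\mathbb P}(r)\le C\Lambda.$$

Integrating along segments and shifting $\mathbb P$ again, we obtain

$$\int|F(x+u)-F(x)|\,d\mathbb P(x)\le C\|u\|\Lambda\qquad\text{for }\|u\|\le2r.\tag{C.4}$$

Suppose that $o_F(x)>0$ is attained at $u$, and put $t=\|u\|$. Then $o_F(x)\le t/2$, and $F(x)-F(x+u')\ge t/4$ whenever $\|u'-u\|\le t/4$. Choose $j\ge0$ such that $r_j=2^{1-j}r$ lies in $[2t,4t)$. These points $u'$ fill at least a fraction $16^{-D}$ of $\mathbb B_{r_j}$. Hence, for every $x$,

$$o_F(x)\le C\sum_{j\ge0}\frac1{|\mathbb B_{r_j}|}\int_{\mathbb B_{r_j}}|F(x+u')-F(x)|\,du'.$$

We combine this with (C.4) and $o_f\le o_F+2\ell$. We also insert (C.4) into (C.3), using $|F-f|\le\ell$, and apply Cauchy–Schwarz. The results are

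$$\int o_f\,d\mathbb P\le Cr\Lambda,\qquad\gamma\int_{\mathbb B_{2R}}f_+\,dx\le C\sqrt{\gamma R^{D+1}\Lambda}.\tag{C.5}$$

**Step 4: conclusion.** Choose a set $A$ with $\mathbb P(A)-\mathbb Q(A)=\mathrm{TV}(\mathbb P,\mathbb Q)$. Let $\varphi_0$ be the convolution of $\kappa_r$ with the indicator of $(A\cap\mathbb B_R)\setminus\mathbb B_r$. It vanishes at zero, is supported in $\mathbb B_{2R}$, and is $(C_0/r)$-Lipschitz for a constant $C_0\ge1$.

The ball $\mathbb B_r$ lies in the difference of two half-spaces that are translates by $3r$, so $\mathbb P(\mathbb B_r)\le3\omega_{\mathbb P}(r)$. By (2.1),

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\int\varphi_0\,d(\mathbb P-\mathbb Q)+\mathbb P(\mathbb B_R^c)+4\omega_{\mathbb P}(r)+\omega_{\mathbb Q}(r).$$

Applying (C.2) to $\varphi=r\varphi_0/(2C_0)$ and using (C.5) gives

$$\int\varphi_0\,d(\mathbb P-\mathbb Q)\le C\Lambda+C\sqrt{\gamma R^{D+1}\Lambda}+C\gamma rR^D.$$

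Since $\gamma rR^D\le\gamma R^{D+1}\Lambda\le1$, the last term is absorbed by the square root. □

### C.3 Proof of Lemma 5.3

For $\varphi\in\mathcal F$ and $\|u\|\le\tau$, integration along segments gives

$$\int\big(\varphi(y+u)-\varphi(y)\big)\,d\mathbb Q\le u\cdot\int\nabla\varphi\,d\mathbb Q+2\tau\,\omega_{\mathbb Q}(\tau).$$

Averaging over $u\sim\kappa_\tau$, which has mean zero, proves the first claim.

For the second claim, assume $\mathcal G_\tau(\mathbb P)<\mu^8\tau$. Let $(X,Y)$ be an optimal coupling of $\mathbb P$ and $\mathbb Q$, and put $e=\nabla f(X)=\nabla f(Y)$.

**Step 1: transport directions follow a Lipschitz field.** Let $\widetilde f$ attain $W_1(\mathbb P*\kappa_\tau,\mathbb Q*\kappa_\tau)$, and put $F=\kappa_\tau*\widetilde f$. Then $\|\nabla F\|\le1$, the field $\nabla F$ is $(C/\tau)$-Lipschitz, and

$$\mathcal G_\tau(\mathbb P)=\mathbb E\big[\|X-Y\|-F(X)+F(Y)\big]=\mathbb E\int_0^{\|X-Y\|}\big(1-e\cdot\nabla F(X-ue)\big)\,du.$$

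The integrand is nonnegative. On the event $\mathcal A=\{\|X-Y\|\ge\mu^4\tau\}$, restrict the integral to $[0,\mu^4\tau]$. This gives $\mathbb E[1-e\cdot\nabla F(X);\mathcal A]\le C\mu^4$. Since $\|e-\nabla F\|^2\le2(1-e\cdot\nabla F)$,

$$\mathbb E\big[\|e-\nabla F(X)\|;\mathcal A\big]\le C\mu^2.\tag{C.6}$$

**Step 2: a test field.** Put $t=\mu\tau$ and

$$\chi(x)=\Big(1-\frac{t-f(x)+f(x-t\nabla F(x))}{\mu t}\Big)_+\in[0,1],\qquad v=\chi\nabla F.$$

Then $\|v\|_\infty+\mathrm{Lip}(v)\le C/(\mu^2\tau)$.

On $\mathcal A$ we have $e\cdot v(X)\ge\chi(X)-\|e-\nabla F(X)\|$. The subevent $\|X-Y\|>\lambda$ has probability above $\lambda$. On it, $f(X-te)=f(X)-t$, and so $\chi(X)\ge1-\|e-\nabla F(X)\|/\mu$. Off $\mathcal A$, we have $\|v(X)-v(Y)\|\le C\mu^2$. Together with (C.6), these bounds give

$$\mathbb E[\nabla f(X)\cdot v(X)]\ge\lambda-C\mu-\int\chi\,(\nabla f\cdot\nabla F)_-\,d\mathbb Q.\tag{C.7}$$

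**Step 3: the last integral is small.** Let $S$ be a cube of diameter $t/2$ that contains a point $x_0$ with $\chi(x_0)>0$. Then $\|\nabla F(x_0)\|>1-\mu$. With $e_0=\nabla F(x_0)/\|\nabla F(x_0)\|$, it follows that $\|\nabla F-e_0\|\le C\mu$ on $S$. So every $x$ in the closure of $S\cap\{\chi>0\}$ satisfies

$$t-f(x)+f(x-te_0)\le C\mu t.$$

On a line parallel to $e_0$, take the last such point $x$ in the direction $e_0$. The segment $[x-te_0,x]$ covers all the other such points on that line. The nonnegative function $1-\partial_{e_0}f$ has integral at most $C\mu t$ over this segment. On $S$ we also have $(\nabla f\cdot\nabla F)_-\le1-\partial_{e_0}f+C\mu$. Fubini's theorem gives

$$\int_S\chi\,(\nabla f\cdot\nabla F)_-\,dx\le C\mu|S|.$$

Summing over a grid of cubes covering $\mathbb B_A$ bounds the integral in (C.7) by $C\mu A^{D+1}$. If the constant in the definition of $\mu$ is large enough, the right side of (C.7) is at least $\lambda/2$. Therefore $\mathcal S(\mathbb P,f)\ge\lambda\mu^2\tau/C\ge\mu^8\tau$. □
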